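\documentclass{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{question}{Question}

\begin{document}

\title[Long Random Walks in the Flip Graph]{Long Random Walks in the Flip Graph over $\Z_2$ Yield Asymptotically Optimal Matrix Multiplication Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that over $\Z_2$, a sufficiently long sequence of random flips starting from the standard algorithm for $n\times n$ matrices, followed by a single projection, yields with high probability a scheme whose rank is within a factor $1+o(1)$ of the optimum as $n\to\infty$. The proof rests on matching lower and upper bounds for the logarithm of the number of reachable schemes. We also show that the worst-case mixing time of the walk is at least $2^{(1-o(1))n^4}$.
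\end{abstract}

\maketitle

\section{Introduction}

A random walk has no idea what it is looking for. It is therefore surprising that random walks are among the best tools for finding fast matrix multiplication schemes. Kauers and Moosbauer~\cite{KM} introduced the flip graph, in which a flip rewrites two multiplications of a scheme and a reduction removes one. Walking in this graph over~$\Z_2$, they improved the bounds for the formats $(4,4,5)$ and $(5,5,5)$. Variants of their method have since led to further records~\cite{AIH,MP,MGLM}.

Theoretical work on the flip graph has mostly been about the existence of paths. The graph is connected if reductions may be used backwards~\cite{KM}, and over $\Z_2$ it is strongly connected once so-called plus transitions are added~\cite{AIH,MGLM,Ko}. For polynomial multiplication over large enough fields, flips and reductions lead to an optimal scheme~\cite{CK}. Such results do not tell us where a random walk goes. Good schemes might be reachable and yet so rare that the walk is almost never near one.

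In the present paper, we show that the opposite is the case. Let $R(n)$ be the smallest rank of a scheme for $n\times n$ matrices over~$\Z_2$. We prove that for large~$n$, almost every scheme reachable from the standard algorithm by flips has one factor that is common to all but $(1+o(1))R(n)$ of its $n^3$ multiplications. The multiplications with this factor can be replaced by only $n$ new ones. So if we flip at random for long enough, take no reductions on the way, and clean up once at the end, we obtain with high probability a scheme of rank $(1+o(1))R(n)$. In terms of the rank, the method of~\cite{KM} thus goes asymptotically as far as any method can. We do not need to know $R(n)$ for this, nor even its exponent.

The reason is entropy. Multiplications which are not needed can be made to share a factor and cancel each other, and then each of them carries about $2n^2$ free bits. Saving a multiplication therefore multiplies the number of schemes of rank $n^3$ by about~$2^{2n^2}$. In Sect.~\ref{sec:lower} we show that most schemes of this kind can be reached, which gives a lower bound for the size of the component of the standard algorithm. In Sect.~\ref{sec:upper} we show that superfluous multiplications whose factors are spread out carry, up to a small error, at most $\frac32n^2$ bits each. In Sect.~\ref{sec:walks} we combine the two bounds. It turns out that the component has
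\[
  2^{\,2n^5-n^4-(2+o(1))\,n^2R(n)}
\]
vertices, so that its size determines the rank of matrix multiplication asymptotically. The closest counting results we know are upper bounds of Karam~\cite{Ka} for tensor decompositions of minimal length and of Yang~\cite{Ya} for matrix factorizations.

Our results concern the limit distribution of the walk for large~$n$. They give no new bound for any specific format and no efficient search procedure. In fact, the same estimates show that from the worst starting point the walk needs at least $2^{(1-o(1))n^4}$ steps to mix. Note also that the search procedure of~\cite{KM} takes every reduction as soon as it appears, while ours postpones them.

\section{Schemes and Flips}

Throughout, the ground field is $K=\Z_2$, the number $n$ is sufficiently large, logarithms are to base two, and all implied constants are absolute. Let $U=V=W=K^{n\times n}$, with matrix units $a_{ij}$, $b_{jk}$, $c_{ki}$, respectively. A triple $(a,b,c)\in U\times V\times W$ stands for the tensor $a\otimes b\otimes c$. It is called a \emph{term} if its three factors are nonzero. The terms $[i,j,k]=(a_{ij},b_{jk},c_{ki})$ form the \emph{standard algorithm}, and their sum is the matrix multiplication tensor~$\M$.

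\begin{definition}
A \emph{scheme} is a set of terms with sum~$\M$, and its \emph{rank} is its cardinality. A \emph{decomposition} of length $D$ is a sequence of $D$ triples with sum~$\M$. In a decomposition, zero factors and repetitions are allowed.
\end{definition}

As in~\cite{KM}, a \emph{flip} is a replacement
\[
  (a,b,c),\ (a,b',c')\ \longrightarrow\ (a,b+b',c),\ (a,b',c+c'),
\]
or its analogue for another position of the common factor, whose result is again a scheme of the same rank. Flips are reversible. If some terms have a common factor and their factors in another position are linearly dependent, then a \emph{reduction} rewrites their sum with fewer terms, all of which have the same common factor~\cite[Prop.~3]{KM}. We discard any zero triples and pairs of equal terms that arise in a reduction. A \emph{split} in the third position replaces a term $(a,b,c)$ by two terms $(a,b,z)$ and $(a,b,c+z)$, and likewise for the other positions.

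Let $\Cc$ be the set of schemes reachable from the standard algorithm by flips. We write
\[
  N=n^2,\qquad r=n^3,\qquad R=R(n),\qquad \eta=n^{-1/25}.
\]
The first factors of a scheme span~$U$, and $R=O(n^{\log 7})$ by Strassen's algorithm~\cite{St}. Hence
\begin{equation}\label{eq:R}
  N\le R\le\eta^4n^3 .
\end{equation}
Let $s(\rho)$ be the number of schemes of rank~$\rho$. Since we do not know these numbers, we express our bounds in terms of
\begin{equation}\label{eq:Lambda}
  \Phi=\max_{\rho\le r/3}s(\rho)\,2^{-2N\rho}
  \qquad\text{and}\qquad
  \Lambda=\Phi\,2^{2Nr-N^2}\ \ge\ 2^{2N(r-R)-N^2}.
\end{equation}

Given subspaces $U_1\subseteq U$, $V_1\subseteq V$, $W_1\subseteq W$, we say that two tensors \emph{agree modulo} these subspaces if they have the same image in $U/U_1\otimes V/V_1\otimes W/W_1$. An error of this kind is cheap to repair.

\begin{lemma}\label{lem:repair}
Let $\dim U_1+\dim V_1+\dim W_1\le t$. There are projections $\pi_U,\pi_V,\pi_W$ with kernels $U_1,V_1,W_1$ and a list of $tn$ triples with the following property. Whenever $\sum_i a_i\otimes b_i\otimes c_i$ agrees with $\M$ modulo $U_1,V_1,W_1$, the triples $(\pi_Ua_i,\pi_Vb_i,\pi_Wc_i)$ followed by this list form a decomposition.
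\end{lemma}
\begin{proof}
Project onto complements that are spanned by matrix units. The projected triples have the sum $(\pi_U\otimes\pi_V\otimes\pi_W)\M$, which differs from $\M$ by
\[
  \bigl((1-\pi_U)\otimes1\otimes1+\pi_U\otimes(1-\pi_V)\otimes1+\pi_U\otimes\pi_V\otimes(1-\pi_W)\bigr)\M .
\]
The map $1-\pi_U$ annihilates all but $\dim U_1$ matrix units, and each matrix unit is the first factor of $n$ standard terms. So the first summand contributes $n\dim U_1$ triples. The other two are treated in the same way.
\end{proof}

\section{The Component of the Standard Algorithm}\label{sec:lower}

The goal of this section is to show that $\Cc$ has roughly $\Lambda$ elements or more. We fix $u=a_{11}$ and store all terms that are not needed as terms with first factor~$u$. Some care is necessary because a flip must never create a zero factor or a repeated term. We avoid most of these accidents by moving large families of schemes at once.

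\begin{definition}
A \emph{frame} consists of a basis $v_1,\dots,v_N$ of~$V$, a basis $w_1,\dots,w_N$ of~$W$, and a set $E$ of $r-2N$ terms with $\M-\sum E\in u\otimes V\otimes W$. For every $\gamma\in W^N$ there is a unique $\beta\in V^N$ such that $E$ and the triples
\[
  p_j=(u,v_j,\gamma_j),\qquad q_l=(u,\beta_l,w_l)\qquad(1\le j,l\le N)
\]
together have the sum~$\M$. They form the \emph{instance} of the frame at~$\gamma$. The \emph{defect} of the frame is the proportion of $\gamma$ whose instance is not a scheme of rank $r$ in~$\Cc$.
\end{definition}

The map $\gamma\mapsto\beta$ is a bijection. An instance is a scheme of rank $r$ unless some $\gamma_j$ is zero, one of the~$w_l$, or a third factor in~$E$, or some $\beta_l$ is zero or a second factor in~$E$. This happens for a proportion of at most $2Nr2^{-N}$ of all~$\gamma$.

The terms of $E$ with first factor $u$ are called \emph{spare}. We allow the following \emph{moves} on a frame, provided that $E$ remains a set of $r-2N$ terms:
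\begin{enumerate}
\item flip two terms of~$E$;
\item replace a spare term $(u,b,c)$ by $(u,b+v_j,c)$ or by $(u,b,c+w_l)$;
\item add one vector of one of the bases to another vector of that basis.
\end{enumerate}
On instances, the second move is a flip with $p_j$ or~$q_l$, and the third is a flip between two of the $p_j$ or two of the~$q_l$. In each case the induced map on $\gamma$ is a bijection. So a move changes the defect by at most $2Nr2^{-N}$. Moves are reversible, and we call two frames \emph{linked} if they are joined by $n^{O(1)}$ moves.

Let $\bar U=U/\langle u\rangle$. The \emph{shadow} of a frame is the multiset of the images in $\bar U\otimes V\otimes W$ of the non-spare terms of~$E$. Every term of this space has two lifts. We call a multiset of such terms \emph{admissible} if its sum is the image of~$\M$, all multiplicities are at most two, and it has fewer than $r-2N$ elements. Every admissible multiset is the shadow of a frame.

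\begin{lemma}\label{lem:shadow}
Two frames with admissible shadows are linked if their shadows are equal, or differ by a split in the second or third position, or differ by a replacement
\begin{equation}\label{eq:qflip}
  (x,b,c),\ (x',b,c')\ \longrightarrow\ (x+x',b,c),\ (x',b,c+c')\qquad(x\ne x',\ c\ne c').
\end{equation}
\end{lemma}
\begin{proof}
By Gaussian elimination, moves of the third kind change the bases at will. Moves of the second kind define a connected graph of diameter at most $4N$ on the terms with first factor~$u$. To exchange a spare term for an absent one, take a shortest path between them and slide each spare term on it forward, beginning with the one closest to the target. So the spare terms can also be arranged at will.

There is at least one spare term. If $(a,b,c)\in E$ is not spare and $(a+u,b,c)\notin E$, we arrange for some $z\ne0,c$ that $(u,b,z)$ is present and $(u,b,z+c)$ is absent. The flip
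\[
  (a,b,c),\ (u,b,z)\ \longrightarrow\ (a+u,b,c),\ (u,b,z+c)
\]
then changes the lift. This settles the case of equal shadows.

A split in the third position is induced by the flip
\[
  (a,b,c),\ (u,b,z)\ \longrightarrow\ (a,b,c+z),\ (a+u,b,z).
\]
The second position is analogous, and \eqref{eq:qflip} is induced by a flip of the lifts. In all cases the old and new terms have pairwise distinct images. Each new term shares its image with at most one untouched term, and we give that term the other lift beforehand.
\end{proof}

We can therefore speak of linked admissible multisets. For the next lemma we borrow from Medley et al.~\cite{MGLM} the idea of creating two copies of an arbitrary term out of the factors that are already present; see also~\cite{AIH,Ko}. A \emph{line} is a set of three terms of which one splits into the other two.

\begin{lemma}\label{lem:line}
Let $S$ be an admissible multiset.
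\begin{enumerate}
\item If $|S|\le0.95r$ and $\tau\notin S$ is a term, then $S$ is linked to $S+2\tau$.
\item If $S$ is a set, $|S|\le0.9r$, and $L$ is a line, then $S$ is linked to the symmetric difference $S\mathbin\triangle L$.
\end{enumerate}
\end{lemma}
\begin{proof}
All multisets below have at most $|S|+O(1)$ elements.

(1) Let $\tau=(x,b,c)$. The first factors of $S$ span~$\bar U$, so there are terms $(x_i,b_i,c_i)\in S$ with linearly independent $x_i$ and $x=x_1+\dots+x_m$.

Suppose first that $c$ is not a third factor in~$S$. Choose $z$ such that $z$, $z+c$ and all $z+c_i$ differ from $0$, from~$c$, and from the third factors in~$S$. From $(x_i,b_i,c_i)$ we can split off $(x_i,b_i,z)$ and from this, unless $b_i=b$, the term $(x_i,b,z)$. We call $(x_i,b,z)$ the $i$th helper, and we undo these splits after using it. Two splits turn the first helper into itself and two copies of $(x_1,b,c)$. If two copies of $(x',b,c)$ are present, where $x'=x_1+\dots+x_{i-1}$, we apply \eqref{eq:qflip} to each of them in turn and the $i$th helper. This gives two copies of $(x'+x_i,b,c)$, while the third factor of the helper changes from $z$ to $z+c$ and back. For $i=m$ we reach $S+2\tau$. By the choice of~$z$, no multiplicity ever exceeds two.

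In general, choose $z$ such that $z$ and $z+c$ are nonzero and not third factors in~$S$. Add two copies of $(x,b,z)$ and split each into $\tau$ and $(x,b,z+c)$. Then remove the two copies of $(x,b,z+c)$ by the first case, applied to $S+2\tau$.

(2) We can now also split in the first position, whenever the result has multiplicities at most two. To split $(x+x',b,c)$, choose $z$ such that $z$ and $z+c$ are nonzero and do not occur as third factors, and add two copies of $(x',b,z)$. Applying \eqref{eq:qflip} with one of them gives $(x,b,c)$ and $(x',b,z+c)$. The latter merges with the other copy to $(x',b,c)$.

If $S\cap L$ is empty, add two copies of an element of~$L$. In any case, split a present element of $L$ into the other two and remove all double terms by~(1). The result is $S\mathbin\triangle L$.
\end{proof}

The connectivity proof in~\cite{KM} splits all terms into matrix units. We do this for one coordinate at a time, so that few additional terms are needed.

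\begin{lemma}\label{lem:linked}
Any two frames whose shadows have at most $0.88r$ elements are linked.
\end{lemma}
\begin{proof}
The image of an optimal scheme, with zero and double terms removed, is an admissible set $S_0$ with $|S_0|\le R$. It suffices to link a given shadow $S$ to~$S_0$. By Lemma~\ref{lem:line}(1) we may assume that $S$ is a set. The set $Z=S\mathbin\triangle S_0$ has sum zero.

Write $Z$ as a list of triples, and fix bases $(e_j)$ of $\bar U$ and $(f_l)$ of~$V$. For $j=1,2,\dots$ do the following. Append $N$ accumulators $(e_j,f_l,0)$. Go through the other triples $(x,b,c)$ in which $x$ involves~$e_j$, and write each as $(x+e_j,b,c)+(e_j,b,c)$. Break the second part into triples $(e_j,f_l,c)$, one at a time, and add each to its accumulator. At the end of the round only the accumulators involve~$e_j$. Since the total sum is zero, they are all zero and can be dropped. After the last round, all triples are zero.

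Consider the set $Z'$ of terms occurring an odd number of times in the list. In each of the $O(|Z|N^2)$ steps it stays the same or changes by a line, and it never has more than $|Z|+N+2$ elements. The sets $S_0\mathbin\triangle Z'$ lead from $S$ to $S_0$ and have at most $0.88r+2R+N+2\le0.9r$ elements. So Lemma~\ref{lem:line}(2) applies.
\end{proof}

It remains to get from the standard algorithm into a frame.

\begin{lemma}\label{lem:start}
There is a frame of defect at most $n^{O(1)}2^{-N/3}$ whose shadow has at most $0.88r$ elements.
\end{lemma}
\begin{proof}
Choose bases with $\sum_jv_j=b_{11}$ and $\sum_lw_l=c_{21}$ such that
\begin{equation}\label{eq:generic}
  \parbox{0.8\textwidth}{every matrix with one, two or three nonzero entries has at least $N/3$ nonzero coordinates with respect to each of the two bases.}
\end{equation}
Random bases with the prescribed sums have this property with high probability. Indeed, the coordinate vector of a fixed nonzero matrix other than the prescribed sum is uniformly distributed over the nonconstant vectors, and there are only $O(N^3)$ matrices to consider. By~\eqref{eq:generic}, every $v_j$ and $w_l$ has at least four nonzero entries.

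\smallskip\noindent\emph{Step 1: making a split.}
Let $T_1,\dots,T_7$ be the terms $[1,1,1]$, $[1,1,2]$, $[1,2,2]$, $[2,1,1]$, $[2,2,1]$, $[2,1,2]$, $[2,2,2]$ of the standard algorithm for $2\times2$ matrices. Put $x=a_{21}+a_{22}$, $y=b_{11}+b_{12}$ and $z=c_{12}+c_{22}$. Each of the following rows shows the result of one flip.
\begin{alignat*}{2}
 T_6&=(x,\ b_{12},\ c_{22}) & T_7&=(a_{22},\ b_{12}+b_{22},\ c_{22})\\
 T_4&=(x,\ b_{11},\ c_{12}) & T_5&=(a_{22},\ b_{11}+b_{21},\ c_{12})\\
 T_4&=(x,\ b_{11},\ z) & T_6&=(x,\ y,\ c_{22})\\
 T_5&=(a_{22},\ y+b_{21}+b_{22},\ c_{12}) & T_7&=(a_{22},\ b_{12}+b_{22},\ z)\\
 T_4&=(x,\ y+b_{22},\ z) & T_7&=(a_{21},\ b_{12}+b_{22},\ z)\\
 T_1&=(a_{11},\ b_{11},\ c_{11}+c_{21}) & T_2&=(a_{11},\ y,\ c_{21})\\
 T_2&=(x+a_{11},\ y,\ c_{21}) & T_6&=(x,\ y,\ c_{21}+c_{22})\\
 T_2&=(x+a_{11},\ y+b_{22},\ c_{21}) & T_3&=(x+a_{11}+a_{12},\ b_{22},\ c_{21})\\
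 T_2&=(x+a_{11},\ y+b_{22},\ z+c_{21})\qquad & T_4&=(a_{11},\ y+b_{22},\ z)\\
 T_4&=(a_{11},\ b_{11},\ z) & T_7&=(a_{11}+a_{21},\ b_{12}+b_{22},\ z)
\end{alignat*}
We end with Winograd's variant of Strassen's algorithm, with one term split into $T_1$ and~$T_4$.

Now group the indices $4,\dots,n$ into pairs, omitting one if necessary. Each choice of pairs for $i$, $j$ and $k$ defines a \emph{block} of eight standard terms. There are $r/8-O(N)$ blocks, and the ten flips can be applied to each of them independently.

\smallskip\noindent\emph{Step 2: moving a split.}
For a scheme $B$ of rank $r-1$ and $h=(a,b,c)\in B$, let $B[h,z]$ arise from $B$ by splitting $h$ into $(a,b,z)$ and $(a,b,c+z)$. We call $h$ the host and $z$ the value. Note that $B[h,z]=B[h,z+c]$. If $h'=(a',b,c')\in B$ with $a'\ne a$, and $z\notin\{0,c,c'\}$, then the two flips
\begin{align*}
 (a,b,z),\ (a,b,c+z),\ (a',b,c')
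 &\ \longrightarrow\ (a+a',b,z),\ (a,b,c+z),\ (a',b,c'+z)\\
 &\ \longrightarrow\ (a',b,z),\ (a,b,c),\ (a',b,c'+z)
\end{align*}
lead from $B[h,z]$ to $B[h',z]$. No term is repeated if no other term of $B$ begins with one of the pairs $(a,b)$, $(a',b)$, $(a+a',b)$. In the same way, a split moves between hosts with a common first factor.

Among standard terms, these steps do not change the middle index. To get from $j$ to~$j'$, we build a bridge. Flip $[2,j,3]$ with $[2,j',3]$ and $[3,j,3]$ with $[3,j',3]$ so as to obtain
\begin{alignat*}{2}
 h_1&=(a_{2j},\ b_{j3}+b_{j'3},\ c_{32}),\qquad &&(a_{2j}+a_{2j'},\ b_{j'3},\ c_{32}),\\
 h_2&=(a_{3j'},\ b_{j3}+b_{j'3},\ c_{33}), &&(a_{3j}+a_{3j'},\ b_{j3},\ c_{33}).
\end{alignat*}
Move the split along $[2,j,2]$, $h_1$, $h_2$, $[3,j',2]$, and undo the two flips.

\smallskip\noindent\emph{Step 3: collecting splits.}
For $l=1,\dots,N-1$, apply Step~1 to a new block. This gives a split whose host begins with $(a_{ij},b_{jk})$ for some $i,j,k\ge4$ and whose value has two nonzero entries. Move it to $[i,j,2]$, then to $[2,j,2]$, and over a bridge to $[3,2,2]$. From there it can visit every host $[i',2,k']$, where we may add $c_{k'i'}$ to its value. We first turn the value into the all-ones matrix and then into~$w_l$. It always has at least two nonzero entries, so the condition $z\notin\{0,c,c'\}$ holds. Then we move the split to $[2,2,2]$, over a bridge to $[3,1,2]$, and finally to the host $(u,b_{12},w_l+\dots+w_N)$, where we leave it. For $l=1$ this host is $[1,1,2]$, and for $l>1$ it was created in the previous round.

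We check that no term is repeated on the way. Every term of $B$ is a standard term, lies inside a block, has first factor~$u$, or is one of the four terms of the current bridge. By the table, no other term begins like the first host. Apart from the first and the last host, each pair named in Step~2 involves an index at most $3$ and has a first factor other than~$u$. Either it is the pair of a host, and then it belongs to no other term, or it contains a sum of matrix units in which the index $i$ or the index $k$ varies. Such a sum occurs neither in a standard term nor in a bridge. At the last host, the new terms differ from $(u,b_{12},w_1),\dots,(u,b_{12},w_{l-1})$ because $w_1,\dots,w_N$ are linearly independent.

We have now replaced $[1,1,2]$ by the $N$ terms $q_l=(u,b_{12},w_l)$, and all other terms outside the blocks are standard. The map $(a,b,c)\mapsto(a^\top,c^\top,b^\top)$, followed by the exchange of $k=1$ and $k=2$, preserves the standard algorithm and the factor~$u$. The image of our procedure under this symmetry uses $N-1$ further blocks to replace $[1,1,1]$ by the terms $p_j=(u,v_j,c_{11})$. The $q_l$ do not interfere, since $w_l\ne c_{11}$. The resulting scheme belongs to $\Cc$ and is an instance of a frame whose spare terms are $[1,1,k]$ for $k\ge3$.

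\smallskip\noindent\emph{Step 4: reaching most instances.}
By four flips, alternately with $p_j$ and~$q_l$, the last two factors of the spare term $[1,1,3]$ can be moved around the square
\[
 (b_{13},c_{31})\to(b_{13}+v_j,c_{31})\to(b_{13}+v_j,c_{31}+w_l)\to(b_{13},c_{31}+w_l)\to(b_{13},c_{31}).
\]
The net effect is to add $w_l$ to $\gamma_j$ and $v_j$ to~$\beta_l$. Do this for all $(j,l)$ in a uniformly random set $Y\subseteq\{1,\dots,N\}^2$. Then the final $\gamma$ is uniformly distributed.

The moving term never vanishes or meets another spare term. So all flips are legal unless at some moment $\gamma_j$ has one of the forms $0$, $w_l$, $c_{31}+w_l$, $c_{k1}$ with $k\ge3$, or $\beta_l$ has one of the forms $0$, $b_{13}+v_j$, $b_{1k}$ with $k\ge3$. At every moment, $\gamma_j$ is the sum of~$c_{11}$, possibly~$c_{31}$, and some $w_l$ with $(j,l)\in Y$. A failure at $\gamma_j$ therefore yields a nonzero matrix with at most three nonzero entries such that $(j,l)\in Y$ for all but at most one of its nonzero coordinates~$l$. By~\eqref{eq:generic}, this has probability at most $n^{O(1)}2^{-N/3}$. The same argument applies to~$\beta_l$, which is the sum of~$b_{12}$, possibly~$b_{13}$, and some $v_j$ with $(j,l)\in Y$. This bounds the defect.

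Finally, apply Step~1 to all unused blocks, by moves of the first kind, and undo the resulting splits in the shadow by Lemma~\ref{lem:shadow}. We obtain a linked frame whose shadow has $7r/8+O(N)$ elements.
\end{proof}

\begin{proposition}\label{prop:lower}
The set $\Cc$ contains at least $\Lambda\,2^{-O(r\log r)}$ schemes in which at least $2r/3$ terms have the first factor~$a_{11}$.
\end{proposition}
\begin{proof}
Let $\rho\le r/3$ attain the maximum in~\eqref{eq:Lambda}. Form $E$ from a scheme of rank $\rho$ and a sequence of $m=r-2N-\rho$ further distinct terms with first factor~$u$. This can be done in at least $s(\rho)2^{2Nm-1}$ ways, and there are at least $2^{2N^2-4}$ pairs of bases. By Lemmas \ref{lem:linked} and~\ref{lem:start}, each of the resulting frames has defect at most~$1/2$, so at least $2^{N^2-1}$ of its instances belong to~$\Cc$. The product of these three numbers is $\Lambda/64$. A scheme is obtained at most $r!$ times, because all choices can be read off from an ordering of its terms.
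\end{proof}

\section{Decompositions without Frequent Factors}\label{sec:upper}

We turn to upper bounds. The difficulty is that they must depend on the excess $D-R$ of a decomposition, although we know almost nothing about decompositions of length~$R$. The idea is that a few linear forms in the first two factors suffice to recover the third factors, except for a freedom which could also be used to shorten the decomposition.

The \emph{slice rank} of a tensor is the smallest total dimension of three subspaces modulo which it is zero. The \emph{analytic rank} of a trilinear form $f$ over $K$ is $-\log\Pr_{x,y}[f(x,y,\cdot)=0]$. Linear bounds for the first in terms of the second were found in~\cite{AKZ,CM}. We use Lampert's version~\cite[Thm.~1.2]{La}: a trilinear form over $K$ of analytic rank $\alpha$ has slice rank at most $5\alpha+4\log(\alpha+1)+29$.

\begin{lemma}\label{lem:sketch}
Let $(a_i,b_i,c_i)_{i=1}^D$ be a decomposition with $D<R/\eta$. There are linear maps $P\colon U\to K^{\lfloor\eta N\rfloor}$ and $Q\colon V\to K^{\lfloor\eta N\rfloor}$ with the following property. If the $Pa_i\otimes Qb_i$ with $i\in I$ span the same space as all the $Pa_i\otimes Qb_i$, then there are $c_i'\in W$ such that $\sum_{i\in I}a_i\otimes b_i\otimes c_i'$ agrees with $\M$ modulo subspaces of total dimension $O(\eta D/n)$.
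\end{lemma}
\begin{proof}
Let $k=\lceil D/(\eta N)\rceil$. From $N\le D<R/\eta$ and~\eqref{eq:R} we get
\[
  k^2n\le\frac{4D^2}{\eta^2n^3}\le\frac{4DR}{\eta^3n^3}\le4\eta D .
\]
We build $P$ and $Q$ by appending rows, starting with none. Let
\[
  H=\Bigl\{\lambda\in K^D\Bigm|\sum_i\lambda_i\,Pa_i\otimes Qb_i=0\Bigr\},
\]
and consider the trilinear form $f(x,y,\lambda)=\sum_i\lambda_ix(a_i)y(b_i)$ on $U^*\times V^*\times H$. For a bilinear form $X$ we have $\E_{x,y}(-1)^{X(x,y)}=2^{-\rk X}$. So for independent uniform $x_1,y_1,\dots,x_m,y_m$ with $m\ge1$,
\[
  \Pr\Bigl[\sum_{\mu=1}^mf(x_\mu,y_\mu,\cdot)=0\Bigr]
  =\E_{\lambda\in H}\,2^{-m\rk f(\cdot,\cdot,\lambda)}
  \le\E_{\lambda\in H}\,2^{-\rk f(\cdot,\cdot,\lambda)}=2^{-\alpha},
\]
where $\alpha$ is the analytic rank of~$f$.

Suppose that $\alpha>k^2$, and choose $x_1,\dots,x_k$ and $y_1,\dots,y_k$ at random. For a $k\times k$ matrix $Z$ of rank $m\ge1$, the tensor $\sum Z_{\mu\nu}x_\mu\otimes y_\nu$ has the same distribution as $\sum_{\mu\le m}x_\mu\otimes y_\mu$. By a union bound over~$Z$, there is a choice for which the $k^2$ linear forms $f(x_\mu,y_\nu,\cdot)$ on $H$ are linearly independent. Appending the $x_\mu$ to $P$ and the $y_\nu$ to $Q$ lowers $\dim H$ by at least~$k^2$. This can happen at most $D/k^2$ times. So we reach $\alpha\le k^2$ with at most $D/k\le\eta N$ rows, which we fill up with zero rows. Then $f$ has slice rank at most $40k^2=O(\eta D/n)$.

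The assumption on $I$ means that $K^D=K^I+H$. View $c=(c_i)$ as an element of $K^D\otimes W$ and write $c=c'+c''$ with $c'\in K^I\otimes W$ and $c''\in H\otimes W$. The tensor $\M-\sum_{i\in I}a_i\otimes b_i\otimes c_i'=\sum_ia_i\otimes b_i\otimes c_i''$ arises from $f$ by substituting the linear map $c''\colon W^*\to H$ into the third argument. This does not increase the slice rank.
\end{proof}

In what follows, we say that an object costs $m$ bits if there are at most $2^m$ possibilities for it once the objects named before it are fixed.

\begin{lemma}\label{lem:one}
The sequence of third factors of a decomposition of length $D$ costs $N(D-R)+O(\eta ND)$ bits. The same holds for the other two positions.
\end{lemma}
\begin{proof}
If $D\ge R/\eta$, the trivial bound $ND$ suffices. Otherwise take $P$ and $Q$ from Lemma~\ref{lem:sketch}. These maps and all $Pa_i$ and $Qb_i$ cost $O(\eta ND)$ bits, because $D\ge N$. Let $d$ be the dimension of the span of the $Pa_i\otimes Qb_i$. Lemmas \ref{lem:sketch} and~\ref{lem:repair} give a decomposition of length $d+O(\eta D)$, so $d\ge R-O(\eta D)$. The third factors solve the linear system
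\[
  \sum_iPa_i\otimes Qb_i\otimes c_i=(P\otimes Q\otimes1)\M,
\]
which has $2^{N(D-d)}$ solutions. The other positions follow by the cyclic symmetry of~$\M$.
\end{proof}

Put $g_0=\lceil n^{3/2}\rceil$. We call a sequence of triples \emph{spread} if, in each of the three positions, its factors can be partitioned into $g_0$ linearly independent families. For spread decompositions, two positions together cost no more than one.

\begin{proposition}\label{prop:spread}
Let $e\le D\le2r$. A decomposition of length $D$ whose first $D-e$ triples are spread costs
\[
  \tfrac32N(D-R)+O(\eta ND+eN)
\]
bits.
\end{proposition}
\begin{proof}
By the Loomis--Whitney inequality~\cite{LW}, the square of the size of a finite subset of a threefold product is at most the product of the sizes of its three projections to two coordinates. We apply this in $U^D\times V^D\times W^D$. By cyclic symmetry, it suffices to show that the second and third factors together cost $N(D-R)+O(\eta ND+eN)$ bits.

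Partition $a_1,\dots,a_{D-e}$ into at most $g_0+D/\lfloor\eta N\rfloor=O(\eta N)$ independent families of size at most~$\eta N$. A random linear map $U\to K^{\lceil2\eta N\rceil}$ keeps all these families independent with positive probability. Take such a map. If $D<R/\eta$, append to it the rows of the map $P$ from Lemma~\ref{lem:sketch}. Call the result~$P'$. Let $I$ be such that the $P'a_i\otimes b_i$ with $i\in I$ form a basis of the span $L$ of all $P'a_i\otimes b_i$, and let $d=|I|$. The map~$P'$, all $P'a_i$, and the set $I$ cost $O(\eta ND)$ bits.

We claim that $(b_i)_{i\in I}$ costs $N(d-R)+O(\eta ND)$ bits. For $D\ge R/\eta$ this follows from the trivial bound~$Nd$. Otherwise $I$ satisfies the assumption of Lemma~\ref{lem:sketch}, which gives subspaces of total dimension at most some $t=O(\eta D/n)=O(\eta N)$. By Lemma~\ref{lem:repair}, $(\pi_Vb_i)_{i\in I}$ is an initial part of the second factors of a decomposition of length $d+tn=d+O(\eta D)$. By Lemma~\ref{lem:one}, it costs $N(d-R)+O(\eta ND)$ bits. The kernel of $\pi_V$ and its elements $b_i-\pi_Vb_i$ cost another $t(N+D)=O(\eta ND)$ bits. This proves the claim.

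Now $L$ is known, and each remaining $b_j$ belongs to the known space $L_j=\{b\mid P'a_j\otimes b\in L\}$. When $j$ runs through one of our families, the sum of the subspaces $P'a_j\otimes L_j$ of $L$ is direct, so the dimensions of these $L_j$ add up to at most~$D$. Hence the remaining $b_j$ cost $O(\eta ND)+eN$ bits. Finally, the third factors solve the linear system $\sum_iP'a_i\otimes b_i\otimes c_i=(P'\otimes1\otimes1)\M$ and so cost $N(D-d)$ bits. In the total, $d$ cancels.
\end{proof}

\section{Random Walks}\label{sec:walks}

We next separate an arbitrary scheme into a spread part and parts whose factors lie in small subspaces.

\begin{definition}
Let $S$ be a scheme of rank $r$ and let $U_1,V_1,W_1$ be subspaces of $U,V,W$. Let $J_U$ consist of the terms of $S$ with first factor in~$U_1$, let $J_V$ consist of the remaining terms with second factor in~$V_1$, and let $J_W$ consist of the terms then remaining with third factor in~$W_1$. The rest of $S$ is the \emph{core}. We speak of a \emph{$g$-dissection} of $S$ if
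\begin{enumerate}
\item the first factors of $J_U$, counted with multiplicity, contain $g$ disjoint bases of~$U_1$,
\item the first factors of $S\setminus J_U$ can be partitioned into $g$ families that are linearly independent modulo~$U_1$,
\end{enumerate}
and the same holds for the second factors of $J_V$ and of $S\setminus(J_U\cup J_V)$ with respect to~$V_1$, and for the third factors of $J_W$ and of the core with respect to~$W_1$. Its \emph{type} is $(t,\rho)$, where $t=\dim U_1+\dim V_1+\dim W_1$ and $\rho$ is the size of the core.
\end{definition}

Note that $t\le r/g$. A $g$-dissection exists for every $S$ and every $g\ge1$. Indeed, the matroid union theorem of Edmonds and Nash-Williams~\cite[Ch.~42]{Sch} says that in a finite family of vectors, the largest union of $g$ disjoint independent subfamilies has size
\[
  \min_{U_1}\bigl(g\dim U_1+\#\{\text{vectors outside }U_1\}\bigr).
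\]
For a minimizing subspace~$U_1$, each of these subfamilies must contain a basis of~$U_1$, and together they must contain all vectors outside~$U_1$. This gives (1) and~(2). We repeat the argument in the other two positions with the remaining terms.

\begin{lemma}\label{lem:count}
Let $g\in\{g_0,2N\}$. Put $\Delta=tg_0N/2$ if $g=g_0$, and $\Delta=tN^2$ if $g=2N$. The number of schemes of rank $r$ having a $g$-dissection of type $(t,\rho)$ is at most
\begin{alignat}{2}
  &\Lambda\,2^{N^2-\Delta+O(tr+r\log r)} &&\text{if }\rho\le r/4,\label{eq:switch}\\
  &2^{2N(r-R)-\frac12N(\rho-R)-\Delta+O(\eta N\rho+tr+r)}\qquad &&\text{if }g=g_0.\label{eq:direct}
\end{alignat}
If $g=g_0$ and we only count schemes in which $2N$ terms have a common first factor, then $t\ge1$ and both bounds hold with $\Delta=N^2+(t-1)g_0N/2$.
\end{lemma}
\begin{proof}
We have $t\le n^{3/2}$. We count sequences which list the core, $J_U$, $J_V$ and $J_W$ in this order. The subspaces and the sizes of the parts cost $tN+O(\log r)$ bits.

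The sum of the core agrees with $\M$ modulo the subspaces. Lemma~\ref{lem:repair} turns it into a decomposition of length $D=\rho+tn$, from which it is recovered with $t\rho$ further bits. If $g=g_0$, the first $\rho$ triples of this decomposition are spread. By Prop.~\ref{prop:spread}, the core then costs
\begin{equation}\label{eq:core1}
  \tfrac32N(\rho-R)+O(\eta N\rho+tr)
\end{equation}
bits. For a second estimate, note that any decomposition of length $D\le r/3$ becomes a scheme when we delete its zero triples, say $m$ of them, and a number $m'$ of pairs of equal terms. A zero triple costs $2N+2$ bits, a pair costs $3N$ bits, the scheme costs $\log\Phi+2N(D-m-2m')$ bits, and the arrangement costs $O(r\log r)$ bits. So for $\rho\le r/4$ the core costs
\begin{equation}\label{eq:core2}
  \log\Phi+2N\rho+O(tr+r\log r)
\end{equation}
bits.

The first factors of~$J_U$, the second factors of~$J_V$ and the third factors of $J_W$ cost $tr$ bits together. In view of \eqref{eq:core1} and~\eqref{eq:core2}, it remains to show that the other factors of these terms cost $2N(r-\rho)-\Delta+O(tr)$ bits.

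In $U\otimes V/V_1\otimes W/W_1$ the terms of $J_V$ and $J_W$ vanish, so the image of $\sum J_U$ is determined by the core. Let $a_i$ be the first factors of~$J_U$, and choose the other factors uniformly at random. By Fourier inversion, the probability that the sum has the required image is at most
\begin{equation}\label{eq:fourier}
  \E_\varphi\prod_i2^{-\rk\varphi(a_i)},
\end{equation}
where $\varphi$ is a uniformly random linear map from $U_1$ to the bilinear forms on $V/V_1\times W/W_1$. Let $\theta(h)=\E\,2^{-h\rk X}$ for a uniformly random square matrix $X$ of size $N-t$. The values of $\varphi$ on a basis of $U_1$ are independent uniformly random matrices with at least $N-t$ rows and columns. We keep in~\eqref{eq:fourier} only the factors belonging to the $g$ disjoint bases and apply H\"older's inequality to the $g$ resulting products. This gives the bound $\theta(g)^{\dim U_1}$. The same argument applies to $J_V$ and~$J_W$, so the three constraints together contribute a factor~$\theta(g)^t$.

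Suppose that $g=g_0$ and that $2N$ terms have the first factor~$a$. Since $2N>g_0$, condition~(2) forces $a\in U_1$. From each of the $g_0$ bases we can drop one vector such that the others form a basis together with~$a$. We keep in~\eqref{eq:fourier} these vectors and $2N$ copies of~$a$, and apply H\"older's inequality conditionally on~$\varphi(a)$. The total factor is now $\theta(2N)\theta(g_0)^{t-1}$.

There are at most $4\cdot2^{j(N-t-j)}$ subspaces of dimension $j$ in~$K^{N-t}$, and each lies in the kernel of $X$ with probability $2^{-j(N-t)}$. Hence
\[
  \theta(h)\le4\sum_{j=0}^{N-t}2^{-j^2-h(N-t-j)} .
\]
For $h=g_0$ every exponent is at most $g_0^2/4-g_0(N-t)$, so $\theta(g_0)\le2^{-g_0N/2}$. For $h=2N$ the largest exponent occurs at $j=N-t$, so $\theta(2N)\le2^{-N^2+O(tN)}$ when $t\ge1$. If $g=2N$, then $t\le n$, and thus $\theta(2N)^t\le2^{-tN^2+O(tr)}$. In all three cases the factor is at most $2^{-\Delta+O(tr)}$.
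\end{proof}

\begin{lemma}\label{lem:regular}
For all but $\Lambda\,2^{-N^2+O(r\log r)}$ schemes of rank~$r$, every $2N$-dissection has $t=1$ and $\rho\le r/4$.
\end{lemma}
\begin{proof}
There are only $n^{O(1)}$ types. We exclude the schemes that have
\begin{enumerate}
\item a $g_0$-dissection with $\rho>r/5$, or
\item a $g_0$-dissection with $\rho\le r/5$ and $t>5\sqrt n$, or
\item a $2N$-dissection with $\rho\le r/4$ and $t\ge2$.
\end{enumerate}
By \eqref{eq:direct} and~\eqref{eq:Lambda}, there are at most $\Lambda2^{-\Omega(Nr)}$ schemes of the first kind. For the second kind we have $\Delta\ge\frac52N^2$ and $tr=o(\Delta)$, so by~\eqref{eq:switch} there are at most $\Lambda2^{-N^2}$. For the third kind, \eqref{eq:switch} gives $\Lambda2^{-N^2+O(r\log r)}$.

Take any other scheme and a $g_0$-dissection of it. Its type $(t_0,\rho_0)$ satisfies $t_0\le5\sqrt n$ and $\rho_0\le r/5$. Now consider a $2N$-dissection, of type $(t,\rho)$. In each position, the factors of its core form $2N$ independent families. So at most $2Nt_0$ terms of this core have a factor in the corresponding subspace of the first dissection. Therefore $\rho\le\rho_0+2Nt_0\le r/4$. It follows that $t\le1$, and $t=0$ would mean $\rho=r$.
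\end{proof}

We can now describe the typical vertex.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that the following holds over $\Z_2$ for all sufficiently large~$n$.
\begin{enumerate}
\item In all but a proportion $2^{-\Omega(n^{7/2})}$ of the schemes in~$\Cc$, all terms except at most $(1+Cn^{-1/25})R(n)$ have a common factor in one position.
\item $\log|\Cc|=2n^5-n^4-\bigl(2+O(n^{-1/25})\bigr)\,n^2R(n)$.
\end{enumerate}
Both statements also hold for the set of all schemes of rank $n^3$ in place of~$\Cc$.
\end{theorem}
\begin{proof}
Call a set of schemes of rank $r$ negligible if it has at most $\Lambda2^{-\Omega(n^{7/2})}$ elements. By Prop.~\ref{prop:lower}, it then has at most $|\Cc|\,2^{-\Omega(n^{7/2})}$ elements.

By Lemma~\ref{lem:regular}, outside a negligible set every scheme has $3r/4$ terms with a common factor. By cyclic symmetry, it suffices to count the schemes in which this is the first factor. In a $g_0$-dissection of such a scheme the common factor lies in~$U_1$, so $\rho\le r/4$, and the last statement of Lemma~\ref{lem:count} applies. For $t\ge2$, the bound \eqref{eq:switch} becomes
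\[
  \Lambda\,2^{-(t-1)g_0N/2+O(tr+r\log r)},
\]
which is negligible. For $t=1$, the core consists exactly of the terms without the common factor, and $\rho\ge R-n$ by Lemma~\ref{lem:repair}. The bound \eqref{eq:direct} becomes
\begin{equation}\label{eq:final}
  2^{2N(r-R)-N^2}\cdot2^{-\frac12N(\rho-R)+O(\eta N\rho)} .
\end{equation}
The first factor is at most~$\Lambda$. If $\rho>(1+C\eta)R$ and $C$ is large enough, the second is at most $2^{-\eta N\rho}\le2^{-\eta n^4}$, so these schemes are negligible too. This proves~(1), for $\Cc$ and for all schemes of rank~$r$.

For $R-n\le\rho\le(1+C\eta)R$, the second factor of~\eqref{eq:final} is $2^{O(\eta NR)}$. By~(1), these values of $\rho$ account for at least half of all schemes of rank~$r$. Together with Prop.~\ref{prop:lower} and~\eqref{eq:Lambda}, we get
\[
  2^{2N(r-R)-N^2-O(r\log r)}\le|\Cc|\le s(r)\le2^{2N(r-R)-N^2+O(\eta NR)} .
\]
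Since $r\log r=O(\eta NR)$, this proves~(2).
\end{proof}

In~\cite{KM}, the vertices of the flip graph are orbits of schemes under the symmetry group of~$\M$. This group has at most $6\cdot2^{3N}$ elements and preserves the property in~(1), so Thm.~\ref{thm:main} remains true if we count orbits.

The theorem suggests the following procedure, in which the walk is not steered in any way.

\begin{algorithm}\label{alg:walk}
Input: A size $n$ and a path length~$\ell$.\\
Output: A scheme for $n\times n$ matrices over~$\Z_2$.
\begin{enumerate}
\item Let $S$ be the standard algorithm.
\item Repeat $\ell$ times: replace $S$ by one of its flips, chosen uniformly at random.
\item Find a factor $x$ that occurs most often in one position, and shift the factors of all terms cyclically so that this is the first position. Choose $i,j$ such that the $(i,j)$ entry of $x$ is~$1$.
\item Add $x$ to every first factor whose $(i,j)$ entry is~$1$, and append the terms $(x,b_{jk},c_{ki})$ for $k=1,\dots,n$.
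\item Delete zero triples and pairs of equal terms, and return the result.
\end{enumerate}
\end{algorithm}

\begin{corollary}\label{cor:walk}
For every sufficiently large $n$ there is an $\ell_0$ such that for every $\ell\ge\ell_0$, the following holds with probability $1-2^{-\Omega(n^{7/2})}$. Alg.~\ref{alg:walk} returns a scheme over $\Z_2$ of rank at most
\[
  \bigl(1+O(n^{-1/25})\bigr)R(n).
\]
Moreover, reductions alone lead from the last vertex of the walk to a scheme of rank at most $(1+O(n^{-1/25}))R(n)+n^2$.
\end{corollary}
\begin{proof}
The flips make $\Cc$ a finite connected undirected graph. It contains a triangle, formed by the standard algorithm and the two flips of one pair of its terms. So the distribution of the walk converges to the one in which each vertex is weighted by its degree. All degrees lie between $1$ and~$3r^2$. For large~$\ell$, the last vertex therefore has the property of Thm.~\ref{thm:main}(1) with the claimed probability.

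If it does, then at most $(1+C\eta)R$ of its terms lack the factor~$x$. Step~4 is Lemma~\ref{lem:repair} for $U_1=\langle x\rangle$ and $V_1=W_1=0$. It annihilates all terms with the factor $x$ and adds $n\le\eta R$ new ones. Alternatively, as long as more than $N$ terms have the factor~$x$, their factors in another position are linearly dependent, so a reduction applies to them.
\end{proof}

Once the walk has settled on a common factor, it is very hard for it to change to another one. Recall that the \emph{mixing time} is the smallest $\ell$ such that, from every starting vertex, the distribution after $\ell$ steps has total variation distance at most $1/4$ from the limit.

\begin{corollary}\label{cor:mixing}
Over~$\Z_2$, the random walk by flips on $\Cc$ has mixing time at least $2^{\,n^4-O(n^3\log n)}$.
\end{corollary}
\begin{proof}
Let $\mathcal A$ be the set of schemes in $\Cc$ in which at least $2r/3$ terms have the first factor~$a_{11}$. Exchanging the indices $1$ and $2$ is an automorphism of $\Cc$ which maps $\mathcal A$ to a disjoint set. So $\mathcal A$ has limit probability at most~$1/2$.

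A flip changes at most one first factor. A scheme in $\mathcal A$ with a neighbor outside $\mathcal A$ thus has exactly $\lceil2r/3\rceil$ terms with first factor~$a_{11}$. In a $2N$-dissection of such a scheme we have $a_{11}\in U_1$, so $t=1$ implies $\rho=\lfloor r/3\rfloor>r/4$. Hence it is one of the exceptions in Lemma~\ref{lem:regular}. By Prop.~\ref{prop:lower}, the number of edges leaving~$\mathcal A$, divided by the sum of the degrees in~$\mathcal A$, is at most $2^{-N^2+O(r\log r)}$. For a set of limit probability at most~$1/2$, the mixing time is at least a quarter of the reciprocal of this ratio~\cite[Sect.~7.2]{LP}.
\end{proof}

\section{Open questions}

We have seen that random flips favor fast schemes in the long run, but we know little about the time this takes. Cor.~\ref{cor:mixing} measures how long the walk needs to change its common factor. It does not bound the time until a common factor first appears.

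\begin{question}
How large does $\ell_0$ have to be in Cor.~\ref{cor:walk}?
\end{question}

The superfluous terms are what drives the walk towards a small core. A search which takes every reduction at once removes them, and it is also no longer reversible, so our argument does not apply to it.

\begin{question}
Which rank does the search procedure of~\cite{KM} typically reach for large $n$ when there is no limit on the path length? Does it help for small formats to postpone reductions?
\end{question}

Finally, our estimates are too coarse to distinguish optimal schemes from slightly longer ones, which may be much more numerous.

\begin{question}
Does Alg.~\ref{alg:walk}, for large $n$ and sufficiently large~$\ell$, typically return a scheme of rank $R(n)+O(n)$?
\end{question}

\begin{thebibliography}{99}

\bibitem{AKZ} K.~Adiprasito, D.~Kazhdan, and T.~Ziegler. On the Schmidt and analytic ranks for trilinear forms. arXiv:2102.03659, 2021.

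\bibitem{AIH} Y.~Arai, Y.~Ichikawa, and K.~Hukushima. Adaptive flip graph algorithm for matrix multiplication. In \emph{Proc.\ ISSAC'24}, 2024. arXiv:2312.16960.

\bibitem{CK} S.~Chen and M.~Kauers. Flip graphs for polynomial multiplication. arXiv:2502.06264, 2025.

\bibitem{CM} A.~Cohen and G.~Moshkovitz. Structure vs.\ randomness for bilinear maps. \emph{Discrete Analysis}, Paper No.~12, 2022.

\bibitem{Ka} T.~Karam. Small sunflowers and the structure of slice rank decompositions. arXiv:2308.07101, 2023.

\bibitem{KM} M.~Kauers and J.~Moosbauer. Flip graphs for matrix multiplication. In \emph{Proc.\ ISSAC'23}, pages 381--388, 2023. arXiv:2212.01175.

\bibitem{Ko} D.~Koyfman. Flip graphs in higher dimensions: searching for one-step multiplication algorithms. arXiv:2612.03901, 2026.

\bibitem{La} A.~Lampert. Slice rank and analytic rank for trilinear forms. arXiv:2404.19704, 2024.

\bibitem{LP} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

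\bibitem{LW} L.~H. Loomis and H.~Whitney. An inequality related to the isoperimetric inequality. \emph{Bull.\ Amer.\ Math.\ Soc.}, 55:961--962, 1949.

\bibitem{MGLM} Z.~Medley, A.~Gokul, Q.~Luu, and P.~Manolios. GPU-accelerated search for fast matrix multiplication over $\mathbb{F}_2$. arXiv:2609.17533, 2026.

\bibitem{MP} J.~Moosbauer and M.~Poole. Flip graphs with symmetry and new matrix multiplication schemes. arXiv:2502.04514, 2025.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{St} V.~Strassen. Gaussian elimination is not optimal. \emph{Numer.\ Math.}, 13:354--356, 1969.

\bibitem{Ya} J.~Yang. Faster search for tensor decomposition over finite fields. arXiv:2502.12390, 2025.

\end{thebibliography}

\end{document}
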